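# Nearly Optimal $p$-Norm Error Bounds for M-matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study error bounds for linear complementarity problems whose matrix is an H-matrix with positive diagonals. For each $1<p<\infty$ we obtain a $p$-norm error coefficient as the limit of a power iteration. It never exceeds the computable coefficient of Chen and Xiang, and it is at most $p^{1/p}s^{1/s}\le 2$ times the optimal coefficient for the comparison matrix, where $1/p+1/s=1$. After $O(\varepsilon^{-1}\log(n/\varepsilon))$ steps the same guarantee holds up to a factor $1+\varepsilon$. For M-matrices the new bound is therefore within a factor of two of the best possible, whereas the Chen–Xiang bound can be too large by an unbounded factor. The constant $p^{1/p}s^{1/s}$ is sharp for the new bound. For $p=1,\infty$ we compute the optimal coefficient of an M-matrix exactly. For each rational $1<p<\infty$ it is NP-hard to approximate within some constant factor.

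**Keywords** error bounds · linear complementarity problems · M-matrices · approximation

**Mathematics Subject Classification** 90C33 · 65G20 · 65F35 · 68Q17

## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a vector $x$ with
$$x\ge 0,\qquad Mx+q\ge 0,\qquad x^T(Mx+q)=0.$$
Three classes of matrices occur below.

- A P-matrix has positive principal minors.
- An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse.
- $M$ is an H-matrix if its comparison matrix $\tilde M$, with entries $\tilde M_{ii}=|M_{ii}|$ and $\tilde M_{ij}=-|M_{ij}|$ for $i\ne j$, is an M-matrix.

M-matrices are H-matrices with positive diagonals, and these in turn are P-matrices. For a P-matrix the problem has exactly one solution $x^*$ [5].

The accuracy of a point $x$ is commonly judged from the natural residual $r(x)=\min(x,Mx+q)$. Chen and Xiang [4] observed that $r(x)=(I-D+DM)(x-x^*)$ for some $D=\operatorname{diag}(d)$ with $d\in[0,1]^n$. For a P-matrix this gives
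$$\|x-x^*\|_p\le K_p(M)\|r(x)\|_p,\qquad K_p(M):=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_p, \tag{1.1}$$
which sharpens the bound of Mathias and Pang [12]. Their main computable estimate [4, Theorem 2.1] concerns an H-matrix with positive diagonal part $\Lambda$:
$$K_p(M)\le\|\tilde M^{-1}\max(\Lambda,I)\|_p,\qquad 1\le p\le\infty. \tag{1.2}$$

Many alternatives to (1.2) have since been proposed. They use diagonal scalings [7], preconditioning [10], componentwise estimates [16], or the structure of a subclass such as the Nekrasov matrices [8, 9]. Dussault and Gilbert [6] proved that the maximum defining $K_\infty(M)$ is attained at one of the $2^n$ vertices of the cube. Zamani and Hladík [17] proved vertex attainment for the related condition number of absolute value equations, and showed that computing it is NP-hard in the $1$- and $\infty$-norms. Li, Liu and You [11] proved APX-hardness for Lipschitz constants of general parametric quadratic programs. We know of no earlier polynomial-time bound, in any $p$-norm with $1<p<\infty$, that stays within a constant factor of $K_p(M)$ on all M-matrices.

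The natural benchmark for (1.2) is $K_p(\tilde M)$. It is the smallest coefficient valid for $\mathrm{LCP}(\tilde M,q)$ for all $q$ and $x$ (Lemma 2.1). Hence no coefficient that depends only on $\tilde M$, and is valid for every H-matrix with positive diagonals and that comparison matrix, can be smaller.

In this paper we reach the benchmark up to a factor of at most two. Let $M$ be an H-matrix with positive diagonals, let $1<p<\infty$, and put
$$s=\frac{p}{p-1},\qquad \gamma_p=p^{1/p}s^{1/s}\le 2 .$$
We construct a coefficient $\beta_p$ with
$$K_p(M)\le K_p(\tilde M)\le\beta_p\le\gamma_pK_p(\tilde M) \tag{1.3}$$
and
$$\beta_p\le\|\tilde M^{-1}\max(\Lambda,I)\|_p. \tag{1.4}$$
It is the limit of an iteration in which every step yields a valid error coefficient. For fixed rational $p$, the ratio $(1+\varepsilon)\gamma_p$ is reached in time polynomial in the input length and $1/\varepsilon$.

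If $p=1$ or $p=\infty$, we compute $K_p(\tilde M)$ exactly. If $1<p<\infty$ is rational, a loss of some constant factor is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$, even for triangular M-matrices.

When $M$ is an M-matrix, $\tilde M=M$, and (1.3) compares $\beta_p$ with the optimal coefficient itself. For other H-matrices the bound is valid, but its quality is guaranteed only relative to $K_p(\tilde M)$.

The iteration is modelled on Boyd's power method for the $p$-norm of one nonnegative matrix [2], and it uses the least-element property of M-matrix problems [5]. The main step is Lemma 2.3, which shows that a single iteration can serve all $2^n$ vertices with a bounded loss. Its proof adapts the threshold idea behind prophet inequalities [15]. The constant $\gamma_p$ is familiar from the weighted Hardy inequality [13].

Section 3 gives two examples. In the first, a discretized obstacle problem, (1.2) is of order $n^2$ in the Euclidean norm, while the new bound is of order $\sqrt n$ and asymptotically exact. The second shows that $\gamma_p$ cannot be lowered in (1.3).

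**Notations:** $N=\{1,\dots,n\}$, $e$ is the vector of ones, and $e_j$ is the $j$th unit vector. Inequalities, absolute values, $\min$, $\max$ and powers of nonnegative vectors are taken componentwise. We often use $(p-1)(s-1)=1$ and $\|B^T\|_s=\|B\|_p$.

## 2 Nearly optimal error bounds

Throughout this section $M$ is an H-matrix with positive diagonals. Put
$$G=\tilde M^{-1}\ge0,\qquad \Delta=\operatorname{diag}(G_{11},\dots,G_{nn}).$$
From $(\tilde MG)_{jj}=1$ we get $G_{jj}\ge 1/M_{jj}>0$.

For $d\in[0,1]^n$, the matrix $I-D+D\tilde M$ is an M-matrix [4, Lemma 2.1], and it is the comparison matrix of $I-D+DM$. Ostrowski's inequality [14] states that $|B^{-1}|\le\tilde B^{-1}$ for every H-matrix $B$. Hence
$$|(I-D+DM)^{-1}|\le(I-D+D\tilde M)^{-1}. \tag{2.1}$$

For $J\subseteq N$, let $A_J$ be obtained from $\tilde M$ by replacing row $j$ with $e_j^T$ for each $j\in J$. These are the matrices $I-D+D\tilde M$ with $d\in\{0,1\}^n$. We write $R_J=A_J^{-1}\ge0$.

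For $b,c\in R^n$, let $U(b,c)$ be the solution $u$ of
$$\min(u-b,\ \tilde Mu-c)=0.$$
It exists and is unique, because the equation says that $u-b$ solves $\mathrm{LCP}(\tilde M,\tilde Mb-c)$.

**Lemma 2.1** *Let $1\le p\le\infty$.*

*(i) If $w\ge b$ and $\tilde Mw\ge c$, then $w\ge U(b,c)$. The map $U$ is nondecreasing and positively homogeneous.*

*(ii) For $b\ge0$ there is $J\subseteq N$ such that, for all $d\in[0,1]^n$,*
$$(I-D+D\tilde M)^{-1}b\le U(b,b)=R_Jb. \tag{2.2}$$
*Moreover,*
$$K_p(M)\le K_p(\tilde M)=\max_{J\subseteq N}\|R_J\|_p=\max_{b\ge0,\ \|b\|_p=1}\|U(b,b)\|_p. \tag{2.3}$$

*(iii) $K_p(\tilde M)$ is the least $\kappa$ such that $\|x-x^*\|_p\le\kappa\|r(x)\|_p$ holds for $\mathrm{LCP}(\tilde M,q)$ for all $q$ and $x$.*

*Proof* (i) Let $u=U(b,c)$ and $J=\{j: u_j=b_j\}$. Then $(\tilde Mu)_j=c_j$ for $j\notin J$. Thus $A_J(w-u)\ge0$, and so $w\ge u$. Monotonicity follows by taking $w=U(b',c')$ with $b'\ge b$ and $c'\ge c$. Homogeneity follows from uniqueness.

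(ii) With $u=U(b,b)$ and the same choice of $J$, we have $A_Ju=b$ and $(I-D+D\tilde M)u\ge b$. This proves (2.2). The norm of a nonnegative matrix is attained at a nonnegative vector, so
$$K_p(\tilde M)\le\max_{b\ge0,\ \|b\|_p=1}\|U(b,b)\|_p\le\max_J\|R_J\|_p\le K_p(\tilde M).$$
The first inequality in (2.3) follows from (2.1).

(iii) Given $J$, let $x^*$ be the indicator vector of $N\setminus J$, and choose $q$ so that $\tilde Mx^*+q$ is the indicator vector of $J$. Then $r(x)=A_J(x-x^*)$ near $x^*$. Hence $\kappa\ge\|R_J\|_p$ for every $J$. Now use (2.3) and (1.1). ∎

**Lemma 2.2** *For $J\subseteq N$ and $j\in N$,*
$$R_Je_j\le Ge_j\quad(j\notin J),\qquad R_Je_j\le Ge_j/G_{jj}\quad(j\in J), \tag{2.4}$$
*with equality for $J=\emptyset$ and $J=\{j\}$, respectively. Furthermore,*
$$R_Je_j\le G_{jj}\,R_{J\cup\{j\}}e_j\qquad(j\notin J). \tag{2.5}$$

*Proof* The $i$th entry of $A_JGe_j$ is $G_{ij}\ge 0$ if $i\in J$, and is the $i$th entry of $e_j$ otherwise. Thus $A_JGe_j\ge e_j$ for $j\notin J$, and $A_JGe_j\ge G_{jj}e_j$ for $j\in J$. Equality holds in the two stated cases. Multiplying by $R_J$ gives (2.4).

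Let $j\notin J$ and $c=R_Je_j$. The matrices $A_J$ and $A_{J\cup\{j\}}$ can differ only in row $j$, so $A_{J\cup\{j\}}c=c_je_j$. Since $c_j\le G_{jj}$ by (2.4), we obtain (2.5). ∎

The next lemma estimates a maximum over $2^n$ sets by the solution of one complementarity problem.

**Lemma 2.3** *Let $1<p<\infty$ and $y\ge0$. Put*
$$g=G^Ty,\qquad h=\Delta^{-1}g,\qquad u=U(h^{s-1},g^{s-1}).$$
*Then*
$$u\ge R_J(R_J^Ty)^{s-1}\qquad\text{for all }J\subseteq N, \tag{2.6}$$
*and*
$$\max_J\|R_J^Ty\|_s^s\ \le\ y^Tu\ \le\ \gamma_p^s\max_J\|R_J^Ty\|_s^s. \tag{2.7}$$

*Proof* Write $z(J)=R_J^Ty\ge0$. By (2.4), $z_j(J)\le h_j$ for $j\in J$, and $z_j(J)\le g_j$ for $j\notin J$. Hence $A_Ju\ge z(J)^{s-1}$, which gives (2.6). Multiplying (2.6) by $y^T$ gives the left inequality in (2.7).

For the right inequality, let
$$w=\tilde Mu,\qquad C=\{j: u_j=h_j^{s-1}\}.$$
Then $w\ge g^{s-1}\ge0$, and $w_j=g_j^{s-1}$ for $j\notin C$.

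For $\rho\in[0,1]^C$, let $J$ be the random subset of $C$ that contains each $j$ independently with probability $\rho_j$. Define
$$\phi_j(\rho)=\mathbb E\,z_j(J\cup\{j\}),\qquad j\in C.$$
Each $\phi_j$ is a polynomial in $\rho$. By Brouwer's theorem, the map of $[0,1]^C$ into itself with components
$$\min\bigl(1,\max(0,\ \rho_j+\phi_j(\rho)-h_j/p)\bigr)$$
has a fixed point. We fix such a $\rho$; if $C$ is empty, we simply take $J=\emptyset$. Then, for $j\in C$,
$$\rho_j>0\ \Rightarrow\ \phi_j\ge h_j/p,\qquad\qquad \rho_j<1\ \Rightarrow\ \phi_j\le h_j/p. \tag{2.8}$$

For every outcome $J$,
$$y^Tu=z(J)^TA_Ju=\sum_{j\in J}z_j(J)u_j+\sum_{j\notin J}z_j(J)w_j .$$
We also have $y^Tu=g^Tw$. Take the expectation of the first identity and subtract $1/p$ times the second. This yields
$$\frac1s\,y^Tu=\sum_{j\in N}t_j,\qquad t_j:=u_j\,\mathbb E[z_j(J)1_{j\in J}]+w_j\Bigl(\mathbb E[z_j(J)1_{j\notin J}]-\frac{g_j}p\Bigr). \tag{2.9}$$
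We claim that
$$t_j\le p^{s-1}\,\mathbb E[z_j(J)^s]\qquad\text{for all }j\in N. \tag{2.10}$$

(i) Suppose $j\in C$. The set $J\cup\{j\}$ is independent of the event $j\in J$. By (2.5) and the second implication in (2.8),
$$\mathbb E[z_j(J)1_{j\notin J}]\le G_{jj}(1-\rho_j)\phi_j\le G_{jj}h_j/p=g_j/p .$$
So the second term of $t_j$ is nonpositive. The first implication in (2.8) and Jensen's inequality now give
$$t_j\le h_j^{s-1}\rho_j\phi_j\le p^{s-1}\rho_j\phi_j^s\le p^{s-1}\rho_j\,\mathbb E[z_j(J\cup\{j\})^s]=p^{s-1}\,\mathbb E[z_j(J)^s1_{j\in J}].$$

(ii) Suppose $j\notin C$. Then $j$ never belongs to $J$, so $t_j=g_j^{s-1}(\bar z-g_j/p)$ with $\bar z=\mathbb E\,z_j(J)$. If $\bar z\le g_j/p$, then $t_j\le0$. Otherwise $g_j<p\bar z$, and
$$t_j\le p^{s-1}\bar z^s\le p^{s-1}\,\mathbb E[z_j(J)^s].$$

This proves (2.10). Substituting in (2.9), we find $y^Tu\le s\,p^{s-1}\,\mathbb E\|z(J)\|_s^s$. Since $s\,p^{s-1}=\gamma_p^s$, the right inequality in (2.7) follows. ∎

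We now define the error coefficients. For $1<p<\infty$ and $v\ge0$, let
$$F(v)=U\bigl((\Delta^{-1}g)^{s-1},\,g^{s-1}\bigr),\qquad\text{where }g=G^Tv^{p-1}.$$
By Lemma 2.1, $F$ is nondecreasing and positively homogeneous of degree one. With $F^k$ denoting the $k$th iterate of $F$, set
$$\beta_{p,k}=\|F^k(e)\|_\infty^{1/(ks)},\qquad \beta_p=\inf_{k\ge1}\beta_{p,k}.$$
We have $F^{k+l}(e)\le\|F^l(e)\|_\infty F^k(e)$. Consequently $\beta_{p,k}\le\beta_{p,1}$, and $\beta_{p,k}\to\beta_p$ by Fekete's lemma.

**Theorem 2.1** *Let $M$ be an H-matrix with positive diagonals, and let $1<p<\infty$. For every $k\ge1$,*
$$K_p(\tilde M)\le\beta_{p,k}\le\bigl(3(k+1)n^{1/p}\bigr)^{1/(ks)}\,\gamma_pK_p(\tilde M). \tag{2.11}$$
*In particular, for all $q,x\in R^n$,*
$$\|x-x^*\|_p\le\beta_p\|r(x)\|_p,\qquad\text{and}\qquad K_p(\tilde M)\le\beta_p\le\gamma_pK_p(\tilde M).$$

*Proof* Write $K=K_p(\tilde M)$. By (2.3), there are $R=R_J$ and $b\ge0$ with $\|b\|_p=1$ and $\|Rb\|_p=\|R\|_p=K$. Let $w=Rb$. Then
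$$K^p=b^TR^Tw^{p-1}\le\|R^Tw^{p-1}\|_s\le K\|w\|_p^{p-1}=K^p.$$
Equality in Hölder's inequality forces $R^Tw^{p-1}=K^pb^{p-1}$. Applying (2.6) with $y=w^{p-1}$, we obtain
$$F(w)\ge K^{p(s-1)}Rb=K^sw.$$
Since $e\ge w/\|w\|_\infty$, it follows that $F^k(e)\ge K^{ks}w/\|w\|_\infty$. This is the left inequality in (2.11).

For the right inequality, apply (2.7) with $y=v^{p-1}$. As $\|R_J^Ty\|_s\le K\|y\|_s$ and $\|y\|_s^s=\|v\|_p^p$, we get
$$(v^{p-1})^TF(v)\le(\gamma_pK)^s\|v\|_p^p\qquad\text{for all }v\ge0. \tag{2.12}$$
Let $\mu=(1+1/k)(\gamma_pK)^s$, and define
$$v^{(0)}=e,\qquad v^{(i+1)}=e+F(v^{(i)})/\mu .$$
By induction, $v^{(i+1)}\ge v^{(i)}\ge\mu^{-i}F^i(e)$. In particular, $v=v^{(k)}$ satisfies $v\le e+F(v)/\mu$. Multiply this by $(v^{p-1})^T$, and use Hölder's inequality and (2.12):
$$\|v\|_p^p\le n^{1/p}\|v\|_p^{p-1}+\frac{k}{k+1}\|v\|_p^p .$$
Thus $\|v\|_p\le(k+1)n^{1/p}$, and
$$\|F^k(e)\|_\infty\le\mu^k\|v\|_p\le3(k+1)n^{1/p}(\gamma_pK)^{ks}.$$
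This proves (2.11). The remaining statements follow by letting $k\to\infty$ and using (1.1) and (2.3). ∎

The weighted arithmetic–geometric mean inequality gives $\gamma_p\le p/p+s/s=2$. Also $\gamma_p\to1$ as $p\to1$ or $p\to\infty$. At these endpoints the benchmark can be computed exactly. Put
$$W=G\max(\Delta^{-1},I).$$

**Theorem 2.2** *Let $M$ be an H-matrix with positive diagonals. Then $|x-x^*|\le W|r(x)|$ for all $q$ and $x$, and*
$$K_1(\tilde M)=\|W\|_1,\qquad K_\infty(\tilde M)=\|U(e,e)\|_\infty. \tag{2.13}$$

*Proof* By (2.4), $R_J\le W$ for every $J$. From (2.1) and (2.2) with $b=|r(x)|$ we get
$$|x-x^*|\le U(b,b)=R_Jb\le Wb .$$
By the equality cases in (2.4), column $j$ of $W$ is column $j$ of $R_\emptyset$ or of $R_{\{j\}}$. Hence $\max_J\|R_J\|_1=\|W\|_1$. The second formula in (2.13) follows from (2.3) and the monotonicity of $U$. ∎

**Remark 1.** For an M-matrix, [4, Theorem 2.2] expresses $K_1(M)$ as the maximum of a convex function over a polytope. The first formula in (2.13) evaluates that maximum. By Lemma 2.1(i), $U(e,e)$ is the solution of the linear program $\min\{e^Tu: u\ge e,\ \tilde Mu\ge e\}$.

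We next compare $\beta_p$ with (1.2). We also compare it with the bound obtained from the two exact values (2.13) by Riesz–Thorin interpolation.

**Theorem 2.3** *Let $M$ be an H-matrix with positive diagonals, and let $1<p<\infty$. Then*
$$\beta_p\le\|W\|_p\le\|\tilde M^{-1}\max(\Lambda,I)\|_p$$
*and*
$$\beta_p\le\beta_{p,1}\le K_1(\tilde M)^{1/p}K_\infty(\tilde M)^{1/s}.$$

*Proof* Since $\Delta^{-1}\le\Lambda$, we have $0\le W\le G\max(\Lambda,I)$.

For $v\ge0$, put $g=G^Tv^{p-1}$ and
$$b=(W^Tv^{p-1})^{s-1}=\max(\Delta^{-1}g,\,g)^{s-1}.$$
Then $F(v)\le U(b,b)\le Wb$, and
$$\|b\|_p=\|W^Tv^{p-1}\|_s^{s-1}\le\|W\|_p^{s-1}\|v\|_p .$$
Hence $\|F(v)\|_p\le\|W\|_p^s\|v\|_p$. It follows that $\beta_{p,k}\le n^{1/(pks)}\|W\|_p$, and we let $k\to\infty$.

For $v=e$ we have $b\le\|W\|_1^{s-1}e$, so $F(e)\le\|W\|_1^{s-1}U(e,e)$. The last inequality of the theorem now follows from (2.13). ∎

**Corollary 2.1** *Fix a rational $p\in(1,\infty)$. Given a rational H-matrix $M$ with positive diagonals and a rational $\varepsilon\in(0,1/2]$, one can compute a rational $\kappa$ with*
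$$K_p(\tilde M)\le\kappa\le(1+\varepsilon)\gamma_pK_p(\tilde M)$$
*in time polynomial in the input length and $1/\varepsilon$. The computation inverts $\tilde M$ once and solves $O(\varepsilon^{-1}\log(n/\varepsilon))$ complementarity problems with the matrix $\tilde M$.*

*Proof* Let $\tau=\varepsilon/6$. Choose $k=O(\tau^{-1}\log(n/\tau))$ so that $(3(k+1)n)^{1/k}\le1+\tau$.

In each evaluation of $F$, round $v^{p-1}$ upwards with relative error at most $\tau$, keeping $O(\log(1/\tau))$ significant bits. Round the two arguments of $U$ in the same way. Then evaluate $U$ exactly, which takes polynomial time by Chandrasekaran's method [3] or by linear programming.

By monotonicity and homogeneity, the result lies between $F(v)$ and $(1+\tau)^sF(v)$. So the $i$th computed iterate lies between $F^i(e)$ and $(1+\tau)^{is}F^i(e)$.

Since $\Delta^{-1}G^T\ge I$, we have $F(v)\ge v$, so all iterates are at least $e$. By (2.11) and (2.3), the logarithms of their entries are polynomially bounded. Hence all numbers have polynomial length.

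Finally, round the $(ks)$th root upwards with relative error at most $\tau$. The result exceeds $\gamma_pK_p(\tilde M)$ by a factor of at most $(1+\tau)^3\le1+\varepsilon$. ∎

**Remark 2.** The iteration costs more than (1.2), but it involves neither $q$ nor $x$, so it is run once for each matrix. If $\Lambda\le I$, then (1.2) already equals $\|R_\emptyset\|_p=K_p(\tilde M)$. The gain therefore concerns matrices with a diagonal entry larger than one. Rescaling the rows to obtain $\Lambda\le I$, as in [4, 17], changes the residual, whereas the bounds here keep the given residual $r$.

**Remark 3.** A weighted sum of errors needs no iteration. For $y\ge0$ and $u$ as in Lemma 2.3, the inequalities (2.1), (2.2) and (2.7) give
$$y^T|x-x^*|\le(y^Tu)^{1/s}\|r(x)\|_p .$$
The argument of Lemma 2.1(iii) shows that the best such coefficient for $\tilde M$ is $\max_J\|R_J^Ty\|_s$. Thus this bound, too, is within the factor $\gamma_p$ of the best one for $\tilde M$.

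Our last theorem shows that the endpoint results (2.13) have no polynomial-time counterpart for rational $1<p<\infty$, unless $\mathrm P=\mathrm{NP}$. We use the following consequence of the results of Berman and Karpinski [1]. There is $\delta_0>0$ such that it is NP-hard to determine, with additive error $\delta_0m$, the size of a maximum cut in a graph with $m$ vertices and maximum degree at most three.

**Theorem 2.4** *For every rational $p\in(1,\infty)$ there is $\delta_p>0$ for which the following problem is NP-hard: given a rational upper triangular M-matrix $M$, compute $\kappa$ with $K_p(M)\le\kappa\le(1+\delta_p)K_p(M)$.*

*Proof* Take a graph on the vertices $1,\dots,m$ with maximum degree at most three, and let $c^*$ be the size of its maximum cut. Write $k\to j$ if $\{k,j\}$ is an edge and $k<j$. Let $\deg_j$ be the degree of $j$, and let $o_j$ be the number of its neighbours larger than $j$. Put
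$$\omega=2^{1/s}-1\in(0,1),\qquad \eta=\frac{2s}{1+\omega},\qquad \lambda=s-\eta\omega .$$
Since $\omega<1$, we have $\lambda>0$.

Let $\varepsilon\le1/6$ be a small positive rational, to be fixed in terms of $p$ alone, and let $L=\varepsilon^{-2}$. All constants implied by $O(\cdot)$ depend only on $p$. Choose rationals $\omega_j$, depending only on $(\deg_j,o_j)$, such that
$$\Bigl|\,\omega_j-\omega-\frac\varepsilon\eta\Bigl(\frac\lambda2\deg_j-s\,o_j\Bigr)\Bigr|\le\varepsilon^2 .$$
For small $\varepsilon$ they lie in $(0,1)$.

On the ordered index set $0,1,\dots,m,1',\dots,m'$, define a matrix $P$ by
$$P_{0j}=P_{0j'}=L,\qquad P_{kj}=\varepsilon\quad(k\to j),\qquad P_{jj'}=\omega_j,$$
with all other entries zero. Then $M=L(I-P)$ is an upper triangular M-matrix, and its entries come from a finite set that does not depend on the graph.

Let $d$ be the indicator vector of the complement of $J$. Then $A_J=(I-D+LD)(I-DP)$, so
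$$R_J=(I-DP)^{-1}(I-D+L^{-1}D).$$
The block of $P$ on $1,\dots,m$ has row and column sums at most $1/2$, and $\omega_j<1$. Hence $R_J$ with row $0$ deleted has row and column sums $O(1)$, and therefore $p$-norm $O(1)$. If $0\in J$, then row $0$ is a unit vector and $\|R_J\|_p=O(1)$.

If $0\notin J$, then row $0$ of $(I-DP)^{-1}$ has the entry $1$ in column $0$, the entry $La_j$ in column $j$, and the entry $L(1+\omega_jd_ja_j)$ in column $j'$. Here
$$a_j=1+\varepsilon\sum_{k\to j}d_ka_k\in[1,2].$$
In $R_J$ the columns outside $J$ are divided by $L$, so their part of row $0$ has $s$-norm $O(m^{1/s})$. The remaining part of row $0$ has the largest norm when all primed indices belong to $J$. By (2.3),
$$K_p(M)=L\max_{d\in\{0,1\}^m}\Phi(d)^{1/s}+O(m^{1/s}), \tag{2.14}$$
where
$$\Phi(d)=\sum_{j=1}^m\bigl[(1-d_j)a_j^s+(1+\omega_jd_ja_j)^s\bigr]\ge m .$$

Let $\nu_j=\sum_{k\to j}d_k$, so that $a_j=1+\varepsilon\nu_j+O(\varepsilon^2)$. If $d_j=0$, the $j$th term of $\Phi(d)$ is $2+\varepsilon s\nu_j+O(\varepsilon^2)$. If $d_j=1$, we use $(1+\omega)^s=2$ and $s(1+\omega)^{s-1}=\eta$ to write it as
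$$2+\eta(\omega_j-\omega)+\varepsilon\eta\omega\nu_j+O(\varepsilon^2).$$
In both cases the term equals
$$2+\varepsilon\Bigl[s\nu_j+d_j\Bigl(\frac\lambda2\deg_j-s\,o_j-\lambda\nu_j\Bigr)\Bigr]+O(\varepsilon^2).$$
Now $\sum_j\nu_j=\sum_jd_jo_j$, and $\sum_jd_j(\deg_j-2\nu_j)$ is the size $\operatorname{cut}(d)$ of the cut defined by $d$. Therefore
$$\Phi(d)=2m+\frac{\varepsilon\lambda}2\operatorname{cut}(d)+O(\varepsilon^2m).$$

Since $\Phi(d)\ge m$, the error term in (2.14) is a relative error $O(\varepsilon^2)$. Thus every $\kappa$ with $K_p(M)\le\kappa\le(1+\varepsilon^2)K_p(M)$ satisfies
$$\frac{2}{\varepsilon\lambda}\Bigl(\Bigl(\frac\kappa L\Bigr)^s-2m\Bigr)=c^*+O(\varepsilon m).$$
Fix $\varepsilon$ so that this error is at most $\delta_0m/2$. The left side can be evaluated to within $\delta_0m/2$ in polynomial time. The theorem follows with $\delta_p=\varepsilon^2$. ∎

For M-matrices and rational $1<p<\infty$, the infimum of the ratios achievable in polynomial time thus lies between $1+\delta_p$ and $\gamma_p$, unless $\mathrm P=\mathrm{NP}$. We do not determine its value.

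## 3 Numerical examples

All values in this section come from closed formulas.

**Example 3.1** Let $n\ge3$, and let
$$M=(n+1)^2\operatorname{tridiag}(-1,2,-1)$$
be the finite difference matrix of the obstacle problem on $[0,1]$. Then
$$(Ge)_j=\frac{j(n+1-j)}{2(n+1)^2}\le\frac18,\qquad G_{jj}=\frac{j(n+1-j)}{(n+1)^3}<1 .$$
The coefficient (1.2) equals $\max_jj(n+1-j)$ for $p=1,\infty$, and $1/(1-\cos\frac\pi{n+1})$ for $p=2$. It is of order $n^2$ in all three cases.

Direct substitution shows that
$$U(e,e)_j=1+\frac{(j-1)(n-j)}{2(n+1)^2}.$$
Theorem 2.2 therefore gives $K_1(M)=(n+1)/2$ and $K_\infty(M)<9/8$.

For $p=2$, we have $F(e)=U(\frac{n+1}2e,\,Ge)$. Since $Me\ge0$, Lemma 2.1(i) gives $F(e)\le\frac{n+1}2e+G^2e$. On the other hand, $R_{\{1,n\}}(e_1+e_n)=e$. Hence
$$\sqrt{\frac n2}\le K_2(M)\le\beta_{2,1}\le\sqrt{\frac{n+1}2+\frac1{64}} .$$
So a single step is asymptotically exact for this matrix.

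**Table 1** Example 3.1, $n=400$

| $p$ | coefficient (1.2) | new coefficient | $K_p(M)$ |
|---|---|---|---|
| $1$ | $40200$ | $200.5$ | $200.5$ |
| $2$ | $\approx3.26\times10^4$ | $\le14.17$ | $\ge14.14$ |
| $\infty$ | $40200$ | $\approx1.124$ | $\approx1.124$ |

**Example 3.2** Let $1<p<\infty$, $m\ge2$, $n=m^2$, and
$$M=(m^2+m)I-ee^T .$$
This is a symmetric, strictly diagonally dominant M-matrix with $Ge=e/m$ and $G_{jj}=1/m^2$. Therefore
$$F(e)=U(m^{s-1}e,\ m^{1-s}e)=m^{s-1}e,\qquad \beta_{p,k}=\beta_p=m^{1/p}.$$

Let $|J|=t$, and order the indices of $J$ first. The diagonal blocks of $R_J$ are an identity matrix and a matrix of norm at most $\|G\|_p=1/m$. The only other nonzero block has size $(n-t)\times t$, and all its entries equal $1/(m+t)$. The weighted arithmetic–geometric mean inequality gives
$$m+t=\frac{pm}p+\frac{st}s\ge\gamma_p\,m^{1/p}t^{1/s}.$$
It follows that
$$K_p(M)\le1+\max_t\frac{(n-t)^{1/p}t^{1/s}}{m+t}\le1+\frac{m^{1/p}}{\gamma_p}.$$
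Together with Theorem 2.1, this shows that $\beta_p/K_p(M)\to\gamma_p$ as $m\to\infty$. The constant in (1.3) is therefore sharp for every $1<p<\infty$.

For this matrix $\|W\|_p=m$, and the coefficient (1.2) is $m+1-1/m$. Both exceed $K_p(M)$ by a factor of order $m^{1/s}$. Thus even the optimal entrywise bound $W$ does not give a constant ratio.

## References

1. Berman, P., Karpinski, M.: On some tighter inapproximability results. In: Proc. ICALP 1999, Lecture Notes in Comput. Sci. 1644, 200–209. Springer (1999)
2. Boyd, D.W.: The power method for $\ell^p$ norms. Linear Algebra Appl. 9, 95–101 (1974)
3. Chandrasekaran, R.: A special case of the complementary pivot problem. Opsearch 7, 263–268 (1970)
4. Chen, X., Xiang, S.: Computation of error bounds for P-matrix linear complementarity problems. Math. Program. 106, 513–525 (2006)
5. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
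6. Dussault, J.-P., Gilbert, J.Ch.: Exact computation of an error bound for the balanced linear complementarity problem with unique solution. Math. Program. 199, 1221–1238 (2023)
7. García-Esnaola, M., Peña, J.M.: A comparison of error bounds for linear complementarity problems of H-matrices. Linear Algebra Appl. 433, 956–964 (2010)
8. García-Esnaola, M., Peña, J.M.: Error bounds for linear complementarity problems of Nekrasov matrices. Numer. Algorithms 67, 655–667 (2014)
9. Li, C., Dai, P., Li, Y.: New error bounds for linear complementarity problems of Nekrasov matrices and B-Nekrasov matrices. Numer. Algorithms 74, 997–1009 (2017)
10. Li, W., Zheng, H.: Some new error bounds for linear complementarity problems of H-matrices. Numer. Algorithms 67, 257–269 (2014)
11. Li, X., Liu, K., You, K.: APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862 (2026)
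12. Mathias, R., Pang, J.-S.: Error bounds for the linear complementarity problem with a P-matrix. Linear Algebra Appl. 132, 123–136 (1990)
13. Muckenhoupt, B.: Hardy's inequality with weights. Studia Math. 44, 31–38 (1972)
14. Ostrowski, A.: Über die Determinanten mit überwiegender Hauptdiagonale. Comment. Math. Helv. 10, 69–96 (1937)
15. Samuel-Cahn, E.: Comparison of threshold stop rules and maximum for independent nonnegative random variables. Ann. Probab. 12, 1213–1216 (1984)
16. Wang, Z., Yuan, Y.: Componentwise error bounds for linear complementarity problems. IMA J. Numer. Anal. 31, 348–357 (2011)
17. Zamani, M., Hladík, M.: Error bounds and a condition number for the absolute value equations. Math. Program. 198, 85–113 (2023)
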